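# A Short Convergence Proof for Distributed Clipped Subgradient Descent on Non-Smooth and Weakly Convex Problems under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient clipping allows a network of agents to minimize a non-smooth and weakly convex function even when the subgradient noise has infinite variance. This was proved by Hu, Sun, Chen, Wang and Wang, whose analysis evaluates a Moreau envelope at every agent and must then compare many proximal points. This paper gives a shorter proof that uses one proximal point for the whole network. The resulting potential cannot increase when the agents average their states, so the centralized argument applies almost unchanged. Two elementary lemmas, both proved in full, yield the almost sure convergence of the envelope and the stationarity bound. The proof covers every envelope parameter $\mu<1/\rho$ and needs fewer conditions on the step sizes and clipping levels.

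*Key words:* distributed stochastic optimization; weak convexity; heavy-tailed noise; Moreau envelope.

## 1 INTRODUCTION

In distributed optimization, several agents minimize the average of their private costs while communicating only with their neighbors. The basic method alternates local averaging with a subgradient step [1]. Its projected and stochastic versions were analyzed for convex costs in [2,3].

Classical stochastic analyses require noise of bounded variance. The authors in [4] observed much heavier tails in the training of attention models, and showed that clipping gives convergence when only a moment of order $\alpha\in(1,2]$ is bounded. For smooth costs over a network, near-optimal rates under this noise model were recently obtained with normalization [5] and with clipping [6].

For non-smooth and weakly convex problems, Davis and Drusvyatskiy [7] identified the Moreau envelope $\varphi_\mu$ as a potential for the stochastic subgradient method. Chen, Garcia and Shahrampour [8] carried this idea to networks, and their approach was adapted to quantized communication in [9] and to the Stiefel manifold in [10]. Hu et al. [11] combined it with clipping. Under heavy-tailed noise, they proved that the envelope at the network average converges almost surely and that the infimum of its gradient norm is zero.

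The proof in [11], the only one of these results known to us, tracks the mean $\frac1N\sum_i\varphi_\mu(x_{i,k})$ over the $N$ agents. Since $\varphi_\mu$ need not be convex, averaging can increase this quantity. The argument therefore uses $2N+1$ proximal points per iteration, a Jensen inequality for weakly convex functions, the Lipschitz continuity of the proximal mapping, and a pointwise rate for the consensus error.

This paper reproves the two main theorems of [11] without any of these ingredients. The contributions are as follows.

(1) We exchange the average over agents with the minimum that defines the envelope. The new potential has a single minimizer, and averaging cannot increase it. This lets us combine the argument of [7] with the device, familiar from the convex case [2,3], of comparing all agents with one point.

(2) We need only that the consensus errors are square summable, and we prove this directly for time-varying graphs. No mixing theorem or convolution estimate is imported.

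(3) Compared with [11], the range $\mu<1/(2(\rho+1))$ is enlarged to $\mu<1/\rho$. The ratio condition on the step sizes and the monotonicity of the clipping levels are removed. For a fixed network, the bound is linear rather than quadratic in the inverse spectral gap.

## 2 NOTATIONS AND PRELIMINARIES

We write $\mathcal P_\Omega$ for the Euclidean projection onto a closed convex set $\Omega$, which is nonexpansive, and $t_+=\max\{t,0\}$. A bold letter denotes a tuple $\mathbf x=(x_1,\dots,x_N)$ of vectors in $\mathbb R^n$, with mean $\bar x=\frac1N\sum_i x_i$. Tuples carry the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$ and its norm. A vector $y\in\mathbb R^n$ is identified with the constant tuple $(y,\dots,y)$, which has the same norm. Since $\mathbf x-\bar x$ is orthogonal to constant tuples,

$$
\|\mathbf x-y\|^2=\|\bar x-y\|^2+d(\mathbf x)^2,\qquad d(\mathbf x):=\|\mathbf x-\bar x\|. \tag{1}
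$$

The consensus error $d$ is a seminorm that vanishes on constant tuples, and $d(\mathbf x)\le\|\mathbf x\|$.

### 2.1 Network

The agents form the set $\mathcal V=\{1,\dots,N\}$. At time $k$ they use a deterministic nonnegative weight matrix $A(k)=[a_{i,j}(k)]$, and the edge $(j,i)$ is *active* if $a_{i,j}(k)>0$. Matrices act on tuples by $(A\mathbf x)_i=\sum_j a_{i,j}x_j$.

If $A$ is doubly stochastic, convexity gives $\|(A\mathbf x)_i-y\|^2\le\sum_j a_{i,j}\|x_j-y\|^2$. Averaging over $i$, and noting that $A$ preserves the mean, we obtain

$$
\|A\mathbf x-y\|\le\|\mathbf x-y\|\quad(y\in\mathbb R^n),\qquad d(A\mathbf x)\le d(\mathbf x). \tag{2}
$$

### 2.2 Weak Convexity

A function $f:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex if $h=f+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential is $\partial f(x)=\partial h(x)-\rho x$. The subgradient inequality for $h$ then reads

$$
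\langle G,y-x\rangle\le f(y)-f(x)+\frac\rho2\|y-x\|^2,\qquad G\in\partial f(x). \tag{3}
$$

### 2.3 Moreau Envelope and Proximal Mapping

Let $f$ be $\rho$-weakly convex, let $\Omega$ be nonempty, compact and convex, and let $0<\mu<1/\rho$. The Moreau envelope is

$$
\varphi_\mu(x)=\min_{y\in\Omega}\Big\{f(y)+\frac1{2\mu}\|x-y\|^2\Big\}. \tag{4}
$$

By strong convexity the minimizer $\operatorname{prox}(x)$ is unique. It is classical that $\varphi_\mu$ is continuously differentiable, with

$$
\nabla\varphi_\mu(x)=\frac{x-\operatorname{prox}(x)}{\mu}; \tag{5}
$$

see [7, Lemma 2.2]. The norm of this gradient is the usual measure of stationarity.

## 3 PROBLEM FORMULATION

A network of $N\ge2$ agents seeks to solve

$$
\min_{x\in\Omega}\ f(x)=\frac1N\sum_{i=1}^N f_i(x),
$$

where agent $i$ can sample stochastic subgradients of $f_i$. From now on $\varphi_\mu$ is the envelope of this $f$. The assumptions are numbered as in [11].

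**Assumption 1.** Each $A(k)$ is doubly stochastic with positive diagonal, and its nonzero entries are at least a fixed $\eta\in(0,1)$.

**Assumption 2.** The set $E_\infty$ of edges that are active infinitely often forms a strongly connected graph on $\mathcal V$.

**Assumption 3.** For some integer $B\ge1$, each edge of $E_\infty$ is active at least once in any $B$ consecutive iterations.

**Assumption 4.** The set $\Omega\subset\mathbb R^n$ is nonempty, compact and convex. Its diameter is denoted by $D$.

**Assumption 5.** Each $f_i$ is $\rho$-weakly convex and possibly non-smooth.

**Assumption 6.** Each $f_i$ is $L$-Lipschitz on $\Omega$.

**Remark 1.** The positive diagonal is explicit in [8, Assumption 1]. It is implicit in [11], whose Appendix D invokes geometric mixing, and it cannot simply be omitted. Take two agents that swap their states at every step, with $f_1(x)=f_2(x)=|x^2-1|$ and $\Omega=[-2,2]$. Start them at $0$ and $1$, and let the oracle return the subgradient $0$ at both points. The average then stays at the non-stationary point $1/2$ forever.

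## 4 ALGORITHM AND ANALYSIS

This section recalls the algorithm, states two lemmas, and presents the main results. The proofs are in the Appendix.

### 4.1 Algorithm

Starting from points $x_{i,0}\in\Omega$, the method of [11] sets $\mathbf v_k=A(k)\mathbf x_k$ and

$$
x_{i,k+1}=\mathcal P_\Omega[v_{i,k}-\alpha_k\hat g_{i,k}],\qquad
\hat g_{i,k}=\min\Big\{1,\frac{\tau_k}{\|g_{i,k}\|}\Big\}g_{i,k}. \tag{6}
$$

Here $g_{i,k}$ is the stochastic subgradient drawn by agent $i$ at $v_{i,k}$, and $\hat g_{i,k}=0$ if $g_{i,k}=0$. The step sizes $\alpha_k$ and clipping levels $\tau_k$ are deterministic and positive. By convexity, $v_{i,k}$ and $\bar x_k$ lie in $\Omega$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the initial points and the samples drawn before iteration $k$.

**Assumption 7.** Almost surely, $G_{i,k}:=\mathbb E[g_{i,k}\mid\mathcal F_k]\in\partial f_i(v_{i,k})$.

**Assumption 8.** For some $\alpha\in(1,2]$ and $\gamma\ge0$, almost surely $\mathbb E[\|g_{i,k}-G_{i,k}\|^\alpha\mid\mathcal F_k]\le\gamma^\alpha$.

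A finite convex function has bounded subgradients on compact sets. Hence there is a constant $C_0>0$ with $\|G_{i,k}\|\le C_0$ for all $i$ and $k$.

### 4.2 Some Technical Lemmas

Write $d_k=d(\mathbf x_k)$. Our potential is

$$
W_k:=\min_{y\in\Omega}\Big\{f(y)+\frac1{2\mu}\|\mathbf x_k-y\|^2\Big\}
=\varphi_\mu(\bar x_k)+\frac{d_k^2}{2\mu}. \tag{7}
$$

The equality follows from (1), which also shows that the minimum is attained at $z_k:=\operatorname{prox}(\bar x_k)$. The sequence $W_k$ is uniformly bounded, and $W_k\ge f^*:=\min_\Omega f$. By (2), replacing $\mathbf x_k$ with $A(k)\mathbf x_k$ cannot increase the minimum in (7). Thus averaging, like projection, contributes no error term.

Since $\mu<1/\rho$, we can fix $\varepsilon>0$ with $\mu(\rho+\varepsilon)<1$. Set

$$
\kappa=1-\mu(\rho+\varepsilon),\qquad K=L+\frac{(\rho+\varepsilon)D}{2},\qquad \beta_k=(2\gamma)^\alpha\tau_k^{1-\alpha}.
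$$

The first lemma describes one iteration.

**Lemma 1.** *Under Assumptions 1 and 4–8, if $\tau_k\ge2C_0$, then*

$$
\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k-\frac{\kappa\alpha_k}{2}\|\nabla\varphi_\mu(\bar x_k)\|^2+e_k, \tag{8}
$$

*where*

$$
e_k=\frac{K\alpha_kd_k}{\mu}+\frac{\alpha_k^2\tau_k^2}{2\mu}+\frac{\alpha_k\beta_k^2}{2\mu\varepsilon}.
$$

*Proof:* See Appendix A. □

The second lemma controls the consensus errors on every sample path.

**Lemma 2.** *Under Assumptions 1–4, let $m=(N-1)B$ and $\delta=N\eta^m$. For every $T\ge0$,*

$$
\Big(\sum_{k=0}^Td_k^2\Big)^{1/2}\le\frac m\delta\,(D+Q_T),\qquad
Q_T:=\Big(\sum_{k=0}^T\alpha_k^2\tau_k^2\Big)^{1/2}. \tag{9}
$$

*Proof:* See Appendix B. □

**Remark 2.** The simplification comes from the choice of potential (7), and the remaining tools are standard. The clipping bias of order $\tau_k^{1-\alpha}$ appears in [4,11]. Appendix B uses the path argument of [1] and Doeblin's splitting of a positive stochastic matrix. Appendix C uses the compensation device of Robbins and Siegmund [12]. Adding a consensus penalty to a potential is also common for smooth problems (see, e.g., [5]). What matters here is that the exact weight $1/(2\mu)$ turns the sum into a single minimum.

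### 4.3 Convergence Analysis and Main Results

Suppose that $\tau_k\ge2C_0$ for all $k\ge k_0$. Lemma 2 and the Cauchy–Schwarz inequality bound the accumulated error by a deterministic quantity:

$$
\sum_{k=k_0}^Te_k\le R_T:=\frac{Km(D+Q_T)}{\mu\delta}\Big(\sum_{k=k_0}^T\alpha_k^2\Big)^{1/2}
+\sum_{k=k_0}^T\frac{\alpha_k^2\tau_k^2}{2\mu}
+\sum_{k=k_0}^T\frac{\alpha_k(2\gamma)^{2\alpha}\tau_k^{2-2\alpha}}{2\mu\varepsilon}. \tag{10}
$$

Because $\alpha_k\le\alpha_k\tau_k/(2C_0)$ for $k\ge k_0$, the sequence $R_T$ increases to a finite limit $R_\infty$ whenever

$$
\sum_{k=0}^\infty\alpha_k^2\tau_k^2<\infty,\qquad\sum_{k=0}^\infty\alpha_k\tau_k^{2-2\alpha}<\infty. \tag{11}
$$

**Theorem 1.** *Let Assumptions 1–8 hold, let $0<\mu<1/\rho$, and let $\tau_k\ge2C_0$ for $k\ge k_0$. If (11) holds, then $\varphi_\mu(\bar x_k)$ converges with probability 1.*

*Proof:* See Appendix C. □

Keeping the negative term in (8) gives the stationarity bound.

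**Theorem 2.** *Let Assumptions 1–8 hold, let $0<\mu<1/\rho$, and let $\tau_k\ge2C_0$ for $k\ge k_0$. For every $T\ge k_0$,*

$$
\mathbb E\Big[\min_{k_0\le k\le T}\|\nabla\varphi_\mu(\bar x_k)\|^2\Big]
\le\frac{2}{1-\mu(\rho+\varepsilon)}\cdot\frac{\mathbb E[W_{k_0}-W_{T+1}]+R_T}{\sum_{k=k_0}^T\alpha_k}. \tag{12}
$$

*If (11) holds, the numerator $\mathbb E[W_{k_0}-W_{T+1}]+R_T$ is at most $M:=\mathbb E[W_{k_0}]-f^*+R_\infty<\infty$. If also $\sum_k\alpha_k=\infty$, then*

$$
\mathbb E\Big[\inf_{k\ge k_0}\|\nabla\varphi_\mu(\bar x_k)\|^2\Big]=0. \tag{13}
$$

*Proof:* See Appendix D. □

**Remark 3.** These results contain Theorems 1 and 2 of [11]. That paper assumes (11), $\sum_k\alpha_k=\infty$ and $\tau_k\to\infty$, so $k_0$ exists. It further requires that $\mu<1/(2(\rho+1))$, that $\alpha_k\to0$ with $\alpha_{k+1}/\alpha_k\to1$, and that $\tau_k$ be increasing.

Theorem 2 of [11] bounds the left side of (13) by a finite quantity divided by $\sum_{k\ge k_0}\alpha_k=\infty$. It is therefore the assertion (13), and (12) is an explicit finite-horizon form of it. In the range of $\mu$ allowed in [11] we may take $\varepsilon=1$. The last two sums in (10) are then exactly those of [11], and the leading factor in (12) is smaller than the factor $2/(1-2\mu(\rho+1))$ obtained there.

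For $\alpha_k=1/(k+1)$ and $\tau_k=2C_0(k+1)^{0.4}$, condition (11) holds, and (12) gives the rate $\mathcal O(M/\log T)$ of [11, Remark 4].

**Remark 4.** Suppose that $d(A(k)\mathbf x)\le\lambda\,d(\mathbf x)$ for all $k$ and $\mathbf x$, with $\lambda<1$. This is the case for a fixed matrix with second singular value $\lambda$. Then (B.1) below holds with $m=1$ and $\delta=1-\lambda$, and so do (9), (10) and (12). The network term is thus linear in $1/(1-\lambda)$, whereas it is quadratic in [8,11]. The authors of [8] asked whether the quadratic dependence is optimal. Their deterministic method is the case $\gamma=0$, $\tau_k=2C_0$ of (6), so for such networks and compact $\Omega$ it can be improved.

## 5 CONCLUSION

We have reproved the convergence theorems of [11] by comparing all agents with one proximal point. With this choice, the analysis reduces to the centralized descent argument and a square-summability estimate for the consensus error. It also needs fewer parameter conditions and gives an explicit finite-horizon bound. The algorithm is unchanged, and we refer to [11] for numerical experiments.

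## APPENDIX

### A Proof of Lemma 1

The point $z_k\in\Omega$ is $\mathcal F_k$-measurable by (5). Choose $y=z_k$ in the definition of $W_{k+1}$. Since $\mathcal P_\Omega$ is nonexpansive and fixes $z_k$,

$$
\begin{aligned}
W_{k+1}&\le f(z_k)+\frac1{2\mu}\|\mathbf v_k-\alpha_k\hat{\mathbf g}_k-z_k\|^2\\
&\le W_k+\frac{\alpha_k}{\mu}\langle\hat{\mathbf g}_k,z_k-\mathbf v_k\rangle+\frac{\alpha_k^2\tau_k^2}{2\mu}.
\end{aligned}\tag{A.1}
$$

The second line expands the square and uses $\|\hat{\mathbf g}_k\|\le\tau_k$ together with $\|\mathbf v_k-z_k\|\le\|\mathbf x_k-z_k\|$ from (2). It remains to bound the inner product.

For $t\ge0$ and $s>0$ we have $(t-s)_+\le t\,(t/s)^{\alpha-1}$. As $\|G_{i,k}\|\le\tau_k/2$,

$$
\|\hat g_{i,k}-g_{i,k}\|=(\|g_{i,k}\|-\tau_k)_+\le\Big(\|g_{i,k}-G_{i,k}\|-\frac{\tau_k}2\Big)_+\le\Big(\frac{\tau_k}2\Big)^{1-\alpha}\|g_{i,k}-G_{i,k}\|^\alpha .
$$

Assumptions 7 and 8 therefore give $\|\mathbb E[\hat{\mathbf g}_k\mid\mathcal F_k]-\mathbf G_k\|\le\beta_k$. Applying (3) to each $f_i$ and Young's inequality to the bias term, we get

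$$
\begin{aligned}
\mathbb E[\langle\hat{\mathbf g}_k,z_k-\mathbf v_k\rangle\mid\mathcal F_k]
&\le\langle\mathbf G_k,z_k-\mathbf v_k\rangle+\beta_k\|z_k-\mathbf v_k\|\\
&\le f(z_k)-\frac1N\sum_{i=1}^Nf_i(v_{i,k})+\frac{\rho+\varepsilon}2\|z_k-\mathbf v_k\|^2+\frac{\beta_k^2}{2\varepsilon}.
\end{aligned}\tag{A.2}
$$

Put $r_k=\|\bar x_k-z_k\|=\mu\|\nabla\varphi_\mu(\bar x_k)\|$. Then

$$
f(z_k)\le f(\bar x_k)-\frac{r_k^2}{2\mu},\qquad
\frac1N\sum_{i=1}^Nf_i(v_{i,k})\ge f(\bar x_k)-Ld_k,\qquad
\|z_k-\mathbf v_k\|^2\le r_k^2+Dd_k .
$$

The first inequality compares $y=z_k$ with $y=\bar x_k$ in (4). The second uses Assumption 6 and $\frac1N\sum_i\|v_{i,k}-\bar x_k\|\le\|\mathbf v_k-\bar x_k\|\le d_k$. The third follows from (2), (1) and $d_k\le D$.

Hence the right side of (A.2) is at most

$$
-\frac{\kappa r_k^2}{2\mu}+Kd_k+\frac{\beta_k^2}{2\varepsilon}.
$$

Inserting this into the conditional expectation of (A.1) gives (8). □

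### B Proof of Lemma 2

Fix $k$ and let $\Phi=A(k+m-1)\cdots A(k)$. Any agent $j$ is joined to any agent $i$ by a path in $E_\infty$ with at most $N-1$ edges. Split the $m$ time steps into $N-1$ blocks of length $B$. We can follow the path by crossing its next edge once in each block, at a time when that edge is active, and staying in place at all other times. Every step has weight at least $\eta$, so $\Phi_{i,j}\ge\eta^m=\delta/N$.

Consequently $\delta\le1$ and $\Phi=\delta J+(1-\delta)S$, where all entries of $J$ equal $1/N$ and $S$ is doubly stochastic. Since $J\mathbf x$ is a constant tuple, (2) gives

$$
d(\Phi\mathbf x)\le(1-\delta)\,d(\mathbf x). \tag{B.1}
$$

Because $v_{i,l}\in\Omega$, the update (6) satisfies $\|\mathbf x_{l+1}-A(l)\mathbf x_l\|\le\alpha_l\tau_l$. Later averaging steps do not enlarge these perturbations, by (2). Unrolling $m$ iterations therefore yields

$$
d_{k+m}\le(1-\delta)\,d_k+\sum_{s=0}^{m-1}\alpha_{k+s}\tau_{k+s}. \tag{B.2}
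$$

Let $u$ be the Euclidean norm of $(d_0,\dots,d_T)$. Bound the entries with index below $m$ by $D$, and the others by (B.2). The triangle inequality in $\mathbb R^{T+1}$ gives

$$
u\le\sqrt m\,D+(1-\delta)\,u+m\,Q_T ,
$$

which implies (9). □

### C Proof of Theorem 1

Each $e_k$ is nonnegative and $\mathcal F_k$-measurable. By (8) and (10), the process

$$
W_k-\sum_{l=k_0}^{k-1}e_l,\qquad k\ge k_0,
$$

is a supermartingale bounded below by the constant $f^*-R_\infty$. A supermartingale bounded below converges almost surely to a finite limit [13, Section 4.2]. The series $\sum_le_l$ converges by (10), so $W_k$ converges almost surely. Finally, (9) and (11) give $d_k\to0$. Thus $\varphi_\mu(\bar x_k)=W_k-d_k^2/(2\mu)$ converges almost surely. □

### D Proof of Theorem 2

Take expectations in (8), sum from $k_0$ to $T$, and apply (10):

$$
\frac\kappa2\,\mathbb E\Big[\sum_{k=k_0}^T\alpha_k\|\nabla\varphi_\mu(\bar x_k)\|^2\Big]\le\mathbb E[W_{k_0}-W_{T+1}]+R_T .
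$$

A minimum is at most a weighted average, so (12) follows. The bound by $M$ holds because $W_{T+1}\ge f^*$ and $R_T\le R_\infty$. Letting $T\to\infty$ gives (13). □
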